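# On the Limits of Policy Improvement for Controlled Markov Set-Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In a controlled Markov set-chain the discounted value of a policy is an interval, and changing an action may raise one endpoint while lowering the other. We ask which such trades policy iteration can accept when actions are compared by a fixed relation that extends the componentwise order. Let there be $m$ actions, real rewards, and discount factor $\gamma$. If $\gamma m>1$, the iteration terminates on all models and for all orders of switching only if one fixed endpoint is never traded away. The two lexicographic orders are then the only relations for which it always terminates at an optimal policy. The threshold $\gamma m=1$ is sharp. For the rule that accepts a loss when the gain is more than $K$ times as large, the critical $K$ for termination on $n$-state models is bounded if $\gamma m<1$, is $\Theta(\log n)$ if $\gamma m=1$, and is $n^{\log_m(\gamma m)}$ within a factor $O(\log n)$ if $\gamma m>1$. The lower bounds on $K$ hold for every order of switching.**

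## I. Introduction

Policy iteration (PI) for a Markov decision process (MDP) replaces actions by better ones until none is left. It reaches an optimal policy whichever improving switches are made [9]. The proof relies on "better" referring to a single number.

In the controlled Markov set-chains of Kurano *et al.* [8], the transition probabilities are only known to lie in intervals. A policy has a lower and an upper value, and policies are partially ordered. Chang and Chong [3] develop policy improvement for this model. Their first rule takes an action that is greedy for both endpoints when there is one, and leaves the choice open otherwise. They offer the resulting iteration as a heuristic. Their convergent algorithms give priority to one endpoint and use the other to break ties. Such an algorithm will accept an arbitrarily large loss in one endpoint for an arbitrarily small gain in the other, so it is natural to look for a more balanced rule.

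We determine how far this is possible when each action is compared with the current one by a fixed relation extending the componentwise order. With $m$ actions, discount factor $\gamma$ and real rewards, the results are as follows.

1. If $\gamma m>1$, one accepted trade in each direction, however favorable, lets PI cycle on some model under some order of switching. Only the two lexicographic orders always terminate at an optimal policy (Theorem 1). No continuity, transitivity or invariance is assumed.
2. For every $\gamma$, any other complete ranking of intervals admits a model on which PI cannot stop at all (Theorem 2).
3. Trades in both directions are safe when the ratio of gain to loss exceeds a critical value. This value is bounded in the number of states if $\gamma m<1$, logarithmic if $\gamma m=1$, and polynomial, with an exponent that we identify, if $\gamma m>1$ (Theorem 3).

The positive half of Theorem 1 is essentially known. The lexicographic orders are those of Givan *et al.* [6], and switches that improve all criteria are used by Scheftelowitsch *et al.* [12]. Recent work bounds the running time of PI for the lower endpoint alone [2]. On the negative side, the Hurwicz criterion and some other criteria for imprecise probabilities are known to conflict with backward induction [4], [7]. Marthe *et al.* [10] characterize the continuous functionals of the return distribution that finite-horizon dynamic programming can optimize. Those results concern optimality for a given criterion. We ask only for termination and allow arbitrary relations, and we know of no earlier characterization or threshold for this question.

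The form of Theorem 1 is borrowed from the dictator and veto theorems of social choice [1], [11]. The loop in Theorem 2 is of the kind that excludes pure stationary equilibria in turn-based games [14]. Bounds on trade-off ratios go back to Geoffrion [5].

Section II sets up the model and the class of algorithms. Section III contains the main results. Section IV applies them to state aggregation and to MDPs with two scenarios, and Section V lists what remains open.

## II. Controlled Markov Set-Chains

Fix $m\ge2$ and $\gamma\in(0,1)$. A *model* has a finite state set $X$, the action set $A=\{0,\dots,m-1\}$, and rewards $R:X\times A\to\mathbb R$. For each $(x,a)$ it has a nonempty set $p(x,a)$, consisting of all distributions on $X$ that lie between two given vectors. A *policy* is a map $\pi:X\to A$.

An interval is written $I=[\underline I,\overline I]$, and $|I|$ is its width. Sums and nonnegative multiples are taken endpointwise. We write $J\ge I$ if $\underline J\ge\underline I$ and $\overline J\ge\overline I$, and $J>I$ if also $J\ne I$. The value $V^\pi$ solves $V^\pi(x)=Q^\pi(x,\pi(x))$, where

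$$
\begin{aligned}
\underline Q^\pi(x,a)&=R(x,a)+\gamma\min_{p\in p(x,a)}\sum_y p(y)\underline V^\pi(y),\\
\overline Q^\pi(x,a)&=R(x,a)+\gamma\max_{p\in p(x,a)}\sum_y p(y)\overline V^\pi(y).
\end{aligned}\tag{1}
$$

For each endpoint, this is the fixed-point equation of a monotone $\gamma$-contraction in the supremum norm [8]. Any solution that we exhibit is therefore the value. A policy $\pi$ is *optimal* if no policy $\sigma$ has $V^\sigma\ne V^\pi$ and $V^\sigma(x)\ge V^\pi(x)$ for all $x$.

An *acceptance relation* is any binary relation $\succ$ on intervals such that $J>I$ implies $J\succ I$. The switch of $x$ to an action $b\ne\pi(x)$ is *accepted* if $Q^\pi(x,b)\succ V^\pi(x)$. A *step* makes accepted switches at a nonempty set of states, and a *run* is a sequence of steps. A policy with no accepted switch is *stable*.

The relation *terminates* on a model if there is no infinite run. A *trap* is a nonempty set of policies that is closed under steps and contains no stable policy. Started in a trap, PI runs forever however its switches are selected.

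The lexicographic order $\succ_{\rm lo}$ compares lower endpoints first and upper endpoints in case of a tie. The order $\succ_{\rm up}$ does the reverse.

To connect this with [3], take the base set there to be $\Delta=\{\pi\}$. If rule (7) of [3] keeps the current action whenever it is allowed to, its changes are steps for the relation $>$. Larger acceptance relations describe ways of acting when the two endpoints disagree.

Rewards in [3] are nonnegative. Adding a constant to all rewards shifts all intervals equally. So for relations invariant under a common shift, including those of Theorem 3, our examples can be given nonnegative rewards.

We use three building blocks. At auxiliary states all actions are identical.

* An absorbing state with reward $(1-\gamma)c$ has value $[c,c]$.
* A *fork* with reward $r$ moves to $y$ or $y'$, each with probability in $[0,1]$. Its $Q$-interval is
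$$r+\gamma\big[\min\{\underline V(y),\underline V(y')\},\ \max\{\overline V(y),\overline V(y')\}\big].$$
A fork between two absorbing states gives a state with any prescribed constant value.
* Let $B$ be an interval and $0\le\lambda<\gamma$. An action with reward zero that moves to $y$ with probability $\lambda/\gamma$, and otherwise to a state of constant value $B/(\gamma-\lambda)$, has
$$Q=B+\lambda V(y).\tag{2}$$

## III. Limits of Policy Improvement

**Theorem 1:** Suppose $\gamma m>1$, and let $\succ$ be an acceptance relation.

(a) It terminates on every model if and only if it is contained in $\succ_{\rm lo}$ or in $\succ_{\rm up}$.

(b) It terminates on every model, with every stable policy optimal, if and only if it equals $\succ_{\rm lo}$ or $\succ_{\rm up}$.

The positive statements rest on the usual comparison lemma.

**Lemma 1:** Fix either endpoint and two policies $\pi,\sigma$, and let $d(x)=Q^\pi(x,\sigma(x))-V^\pi(x)$ for that endpoint. If $d\ge0$, then $V^\sigma\ge V^\pi+d$. If $d\le0$, then $V^\sigma\le V^\pi+d$.

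*Proof:* The operator of $\sigma$ maps $V^\pi$ to $V^\pi+d$. Its further iterates are monotone and converge to $V^\sigma$. ∎

For the negative statement in (a), we make a node follow its $m$ children one after another as their values decline. Its own value then declines almost $\gamma m$ times as far as that of a child. A tree of such nodes turns small losses into a decline large enough to undo any given gain.

*Proof of Theorem 1:*

*Sufficiency.* Let $\succ$ be contained in $\succ_{\rm lo}$, and consider a step from $\pi$ to $\sigma$. Then $\underline d\ge0$. If $\underline d\ne0$, Lemma 1 shows that $\sum_x\underline V(x)$ increases. If $\underline d=0$, the lower values do not change, $\overline d$ is nonnegative and nonzero, and $\sum_x\overline V(x)$ increases. Hence no policy recurs.

Now let $\pi$ be stable for $\succ_{\rm lo}$ and let $V^\sigma\ge V^\pi$. Stability gives $\underline d\le0$, so Lemma 1 forces $\underline d=0$. Stability then gives $\overline d\le0$, and so $V^\sigma=V^\pi$. The arguments for $\succ_{\rm up}$ are the same.

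*Necessity in (a).* Suppose $\succ$ is contained in neither order. If $J\succ I$ for some $J\le I$, a state with the constant $Q$-intervals $I$ and $J$ cycles. Otherwise there are pairs $J\succ I$ and $J'\succ I'$ with

$$\underline J<\underline I\le\overline I<\overline J,\qquad \underline I'<\underline J'\le\overline J'<\overline I'.\tag{3}$$

Choose $0<\lambda<\gamma$ and $0<\mu<1$ so that $\nu=1+(m-1)\mu$ satisfies $\lambda\nu>1$. Set

$$
\begin{aligned}
h_i&=(\lambda\nu)^i\gamma(\underline I-\underline J),& w_i&=\lambda^i\gamma(\overline J-\underline I),\\
h_i'&=(\lambda\nu)^i\gamma(\overline I'-\overline J'),& w_i'&=\lambda^i\gamma(\overline J'-\underline I').
\end{aligned}
$$

Take two complete $m$-ary trees of height $k$, with roots $o$ and $o'$. The children of a node $v$ are $v_0,\dots,v_{m-1}$. Each leaf has its own *trade state*, at which actions $2,\dots,m-1$ copy action $0$.

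A leaf of the first tree has reward $-\gamma\overline J$, and forks between its trade state and an absorbing state of value $\overline J$. A leaf of the second tree has reward $-\gamma\underline I'$, and forks between its trade state and an absorbing state of value $\underline I'$. At a node of height $i\ge1$, use (2) to arrange

$$
\begin{aligned}
Q(v,a)&=[-a\mu\lambda h_{i-1},\,0]+\lambda V(v_a)&&\text{in the first tree},\\
Q(v,a)&=[0,\,(m-1-a)\mu\lambda h'_{i-1}]+\lambda V(v_a)&&\text{in the second}.
\end{aligned}
$$

For all trade states $x$ of the first tree and $y$ of the second, arrange

$$
\begin{aligned}
Q(x,0)&=I,& Q(x,1)&=[\underline J,\ \overline I-\kappa w_k']+\kappa V(o'),\\
Q(y,1)&=J',& Q(y,0)&=[\underline J'+\kappa' w_k,\ \overline I']+\kappa' V(o),
\end{aligned}
$$

where $\kappa=(\overline J-\overline I)/h_k'$ and $\kappa'=(\underline J'-\underline I')/h_k$. As $k\to\infty$, the numbers $\kappa$, $\kappa'$, $\kappa w_k'$ and $\kappa'w_k$ tend to zero. By (3), we can fix $k$ so that all these actions have the form (2).

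Given a policy $\pi$, let $\zeta(v)=1$ at a leaf whose trade state plays $1$, and $\zeta(v)=0$ at the other leaves. At internal nodes let

$$\zeta(v)=\big(\mu\pi(v)+\zeta(v_{\pi(v)})\big)/\nu\in[0,1].$$

Substitution in (1) verifies that the nodes of height $i$ in the two trees have the respective values

$$[-w_i-h_i\zeta(v),\ 0]\qquad\text{and}\qquad[0,\ w_i'+h_i'(1-\zeta(v))],$$

and that

$$
\begin{aligned}
Q(x,1)&=[\underline J,\ \overline J-(\overline J-\overline I)\zeta(o')],\\
Q(y,0)&=[\underline J'-(\underline J'-\underline I')\zeta(o),\ \overline I'].
\end{aligned}
$$

In particular $\overline V(x)\le\overline J$ and $\underline V(y)\ge\underline I'$, as the formulas at the leaves require. At an internal node of either tree,

$$Q(v,b)>Q(v,a)\iff b\mu+\zeta(v_b)<a\mu+\zeta(v_a).\tag{4}$$

Start with action $0$ everywhere. To *sweep* a leaf, switch its trade state to $1$. To sweep an internal node $v$, sweep $v_0$, switch $v$ to $1$, sweep $v_1$, and continue through $v_{m-1}$. Each switch from $a$ to $a+1$ is accepted by (4), because $(a+1)\mu<a\mu+1$. Afterwards $\zeta(v)=1$.

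To *reset* a swept tree, switch its trade states to $0$, and then its internal nodes to $0$ from the bottom up. The latter switches are also accepted by (4).

The switches at the trade states are accepted in the following order.

1. Since $\zeta(o')=0$, we have $Q(x,1)=J\succ I$. Sweep the first tree.
2. Now $\zeta(o)=1$, so $J'\succ I'=Q(y,0)$. Sweep the second tree.
3. Now $\zeta(o')=1$, so $I>[\underline J,\overline I]=Q(x,1)$. Reset the first tree.
4. Now $\zeta(o)=0$, so $Q(y,0)=[\underline J',\overline I']>J'$. Reset the second tree.

We have returned to the initial policy.

*Necessity in (b).* By (a), it remains to consider a relation properly contained in one of the two orders. Take $J_1$ above $I_1$ in that order, with $J_1\not\succ I_1$. Put $\lambda=\gamma/2$. For a pair $(I_i,J_i)$ write $d_i=(\underline J_i-\underline I_i,\ \overline J_i-\overline I_i)$. We choose a second pair with $J_2\not\succ I_2$ as follows.

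* For $\succ_{\rm lo}$ we have $d_1=(g,-\ell)$ with $g,\ell>0$. Take $I_2=[0,0]$ and $J_2=[-\lambda g/2,\,D]$ with $D$ large.
* For $\succ_{\rm up}$ we have $d_1=(-\ell,g)$ with $g,\ell>0$. Take $I_2=[-(\ell+g/2)/\lambda,\ |I_1|+\lambda g/2]$ and $J_2=[0,|I_1|]$.

In both cases, for $i=1,2$, we have $|J_i|\ge\lambda|I_{3-i}|$, and both entries of $d_i+\lambda d_{3-i}$ are positive. The first property gives intervals $B_i$ with $B_i+\lambda I_{3-i}=J_i$. Take states $x_1,x_2$ with

$$Q(x_i,1)=B_i+\lambda V(x_{3-i}),\qquad Q(x_i,a)=I_i\quad(a\ne1).$$

Playing $0$ everywhere is stable. Switching both states to $1$ raises the endpoints of $V(x_i)$ by $(d_i+\lambda d_{3-i})/(1-\lambda^2)$ and changes no other value. So this stable policy is not optimal. ∎

We have not used Theorem 1 of [3], which needs an extra hypothesis, for instance that every state is improvable. Indeed, let all actions at $x$ lead with reward zero to a state with constant $Q$-intervals $[1,1]$ and $[0,2]$, and let $\Delta$ contain both choices. Then $x$ is improvable in the sense of [3], but no policy has value at least $\gamma[1,2]$ there.

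The cycle in Theorem 1 uses a particular order of switching. For complete rankings, neither this nor the condition on $\gamma$ is needed.

**Theorem 2:** Let $\gamma\in(0,1)$ be arbitrary. Suppose an acceptance relation $\succ$ is the strict part of a complete preorder $\succsim$, and differs from $\succ_{\rm lo}$ and $\succ_{\rm up}$. Then some model with at most 18 states has no stable policy.

*Proof:* First suppose $\succ$ is contained in one of the two orders. Let $J$ be above $I$ in that order, with $J\not>I$. Obtain $I''$ from $I$ by moving the endpoint that has priority halfway toward that of $J$. Then $I''\succ I$ and $I''\not\succ J$, so $J\succsim I''\succ I$. Thus $\succ$ equals that order, contrary to assumption.

Hence there are pairs as in (3). Define

$$u^*=\inf\{u:[\underline J,u]\succ I\},\qquad l^*=\sup\{l:J'\succ[l,\overline I']\}.$$

By transitivity we may increase $\overline J$ and decrease $\underline I'$, so that $\overline I\le u^*<\overline J$ and $\underline I'<l^*\le\underline J'$.

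Transitivity gives $[\underline J,u]\succ I$ for $u>u^*$. For $\underline J\le u<u'<u^*$, completeness gives $I\succsim[\underline J,u']\succ[\underline J,u]$. Likewise $[l,\overline I']$ is strictly below $J'$ for $l<l^*$, and strictly above it for $l^*<l\le\overline I'$.

Use the construction in Theorem 1(a) with $k=0$, which has 18 states, but put

$$
\begin{aligned}
Q(x,1)&=[\underline J,\ u^*-\delta-\kappa w_0']+\kappa V(o'),&\kappa&=2\delta/h_0',\\
Q(y,0)&=[l^*+\delta+\kappa'w_0,\ \overline I']+\kappa'V(o),&\kappa'&=2\delta/h_0.
\end{aligned}
$$

For small $\delta>0$ these actions have the form (2), the formulas at the leaves remain valid, and

$$Q(x,1)=[\underline J,\ u^*+\delta(1-2\zeta(o'))],\qquad Q(y,0)=[l^*+\delta(1-2\zeta(o)),\ \overline I'].$$

Stability at $x$ requires $\zeta(o)=1-\zeta(o')$. Stability at $y$ requires $\zeta(o')=\zeta(o)$. These cannot both hold. ∎

Theorem 2 covers every Hurwicz ranking $\alpha\underline I+(1-\alpha)\overline I$ with $0<\alpha<1$.

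We next measure how cautious a rule must be in order to trade in both directions. For $K\ge1$, define $J\succ_K I$ to mean

$$K\underline d+\overline d>0\quad\text{and}\quad\underline d+K\overline d>0,$$

where $\underline d=\underline J-\underline I$ and $\overline d=\overline J-\overline I$. This relation accepts componentwise improvements, and it accepts a trade exactly when the gain exceeds $K$ times the loss. Let $K^*(n)$ be the infimum of those $K$ for which $\succ_K$ terminates on all models with at most $n$ states.

**Theorem 3:** With constants depending only on $\gamma$ and $m$:

(a) If $\gamma m<1$, then $K^*(n)\le(m-1)/(1-\gamma m)$ for all $n$.

(b) If $\gamma m=1$, then $K^*(n)=\Theta(\log n)$.

(c) If $\gamma m>1$ and $\theta=\log_m(\gamma m)$, then $K^*(n)=\Omega(n^\theta)$ and $K^*(n)=O(n^\theta\log n)$.

In (b) and (c), for all large $n$ and every $K\ge1$ below the lower bound, some model with at most $n$ states has a trap for $\succ_K$.

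Part (a) shows that Theorem 1(a) is false whenever $\gamma m<1$. We prove the upper and lower bounds in two lemmas.

**Lemma 2:** Let $0\le\beta\le1$ satisfy $\gamma m^\beta<1$, and put $C=(m-1)^\beta/(1-\gamma m^\beta)$. If $K>Cn^{1-\beta}$, then $\succ_K$ terminates on every model with at most $n$ states.

*Proof:* Otherwise there is a run $(\pi_t)_{t\in\mathbb Z}$ of some period $T\ge1$. Fix an endpoint, and write $v_t$ and $q_t$ for that endpoint of $V^{\pi_t}$ and $Q^{\pi_t}$. Let

$$d_t(x)=q_t(x,\pi_{t+1}(x))-v_t(x),$$

with positive and negative parts $d^+$ and $d^-$. For $f\ge0$ on $\mathbb Z_T\times X$, define

$$\|f\|=\max_{\emptyset\ne E\subseteq\mathbb Z_T\times X}|E|^{-\beta}\sum_{E}f.$$

We claim that

$$\|d^+\|\le Cn^{1-\beta}\|d^-\|.\tag{5}$$

For $s\le t$, put $F(s,t)=\max_y(v_s(y)-v_t(y))^+$. By (1),

$$q_s(x,a)-q_t(x,a)\le\gamma F(s,t).$$

Suppose $x$ plays $a$ at some time in $[s,t]$. Put $t_0=s$ and $a_1=a$. Let $t_i$ be the last time in $[s,t]$ at which $x$ plays $a_i$, and if $t_i<t$ put $a_{i+1}=\pi_{t_i+1}(x)$. The actions $a_i$ are distinct, so $t_r=t$ for some $r\le m$. Telescoping gives

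$$
\begin{aligned}
q_s(x,a)-v_t(x)&=\sum_{i=1}^r\big(q_{t_{i-1}}(x,a_i)-q_{t_i}(x,a_i)\big)-\sum_{i=1}^{r-1}d_{t_i}(x)\\
&\le\gamma\sum_{i=1}^rF(t_{i-1},t_i)+\sum_{i=1}^{r-1}d^-_{t_i}(x).
\end{aligned}\tag{6}
$$

Call a family of windows $[s,t)$ *packed* if they are disjoint and lie in one window of length $T$. Let $D(j)$ be the largest sum of $F(s,t)$ over a packed family of at most $j$ windows. The function $D$ is bounded.

Apply (6) to each window of such a family, with any permitted choice of $x$ and $a$. The subwindows form a packed family of at most $mj$ windows. There are at most $(m-1)j$ loss terms, and their times are distinct modulo $T$. Thus the right sides of (6) add up to at most

$$\gamma D(mj)+(m-1)^\beta j^\beta\|d^-\|.\tag{7}$$

Choosing $x$ to attain $F(s,t)$, with $a=\pi_s(x)$, shows that $D(j)$ is itself at most (7). Iteration gives $D(j)\le Cj^\beta\|d^-\|$. Consequently (7) is also at most $Cj^\beta\|d^-\|$.

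Now fix $x$ and times $s_1<\dots<s_j$ in $[0,T)$, and put $s_{j+1}=s_1+T$. Periodicity and (6) give

$$\sum_{i=1}^jd_{s_i}(x)=\sum_{i=1}^j\big(q_{s_i}(x,\pi_{s_i+1}(x))-v_{s_{i+1}}(x)\big)\le Cj^\beta\|d^-\|.$$

Given $E$, apply this at each state to the $j_x$ points of $E$ where $d$ is positive. By concavity, $\sum_{x:j_x>0}j_x^\beta\le n^{1-\beta}|E|^\beta$. This proves (5).

Acceptance implies $K\underline d^{\,-}\le\overline d^{\,+}$ and $K\overline d^{\,-}\le\underline d^{\,+}$ pointwise. By (5),

$$K\|\underline d^{\,-}\|\le Cn^{1-\beta}\|\overline d^{\,-}\|,\qquad K\|\overline d^{\,-}\|\le Cn^{1-\beta}\|\underline d^{\,-}\|.$$

So all losses vanish, and by (5) all gains vanish too. Then no switch of the run is accepted, a contradiction. ∎

**Lemma 3:** Let $H_k=(m-1)\sum_{i=0}^{k-1}(\gamma m)^i$. If $1<K<\gamma^2H_k/(2m)$, then some model with at most $8m^k$ states has a trap for $\succ_K$.

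*Proof:* We first prescribe the $Q$-values, then find the trap, and finally realize the values in a model.

*The values.* Take two complete $m$-ary trees of height $k$, with children ordered from left to right. Each internal node $v$ and action $a$ will have two policy-dependent numbers $z(v,a)$ and $c(v,a)$. Write $z(v)$ and $c(v)$ for these numbers at $a=\pi(v)$, and put $z=c=0$ at leaves.

Up to constants added in the last step, $(z,c)$ is $(\underline Q,\overline Q)$ in the first tree and $(\overline Q,\underline Q)$ in the second. Since $\succ_K$ depends only on differences and is symmetric in the endpoints, the trees can be analyzed together.

Put $h_0=0$ and

$$\ell_i=1+\frac{\gamma h_{i-1}}{K^2-1},\qquad g_i=\ell_i+\gamma h_{i-1},\qquad h_i=(m-1)g_i+\gamma h_{i-1}.$$

Then $h_k\ge H_k$ and $K\ell_i-g_i/K=K-1/K$. At height $i$, define

$$z(v,a)=-ag_i+\gamma z(v_a).\tag{8}$$

Call a subtree *up* if all its internal nodes play $0$, and *down* if they all play $m-1$. We have $-h_i\le z(v)\le0$. The upper extreme is attained when the subtree is up, and the lower when it is down.

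For each tree, let $S$ be $z$ at the root plus the mean of $z$ over the internal nodes. Let $S_0\le-h_k$ be the value of $S$ when the tree is down. The *level* $1-S/S_0\in[0,1]$ equals $1$ exactly when the tree is up, and $0$ exactly when it is down. It is affine in the $z$-values, with nonnegative coefficients of sum at most $2/h_k$.

The *input* $u$ of the first tree is the level of the second. The input of the second tree is one minus the level of the first. Let $\tau>0$ be the least nonzero input over all policies. Choose

$$0<\xi<\min\{1/K,\ \tau(K-1/K)\},$$

and put $\omega=K-1/K+\xi<K$. For a small $\eta>0$, define from the root downward

$$
\begin{aligned}
s_v&=K\ell_i-\omega(1-u)+\eta e_v=g_i/K-\xi+\omega u+\eta e_v,\\
c(v,a)&=(a+1)s_v+\chi m\omega(1-u).
\end{aligned}\tag{9}
$$

Here $\chi=0$ in the first tree and $\chi=1$ in the second. At a root, $e_v=1$. If $v$ is the child $p_j$ of a node $p$, then $e_v=c(p)-(j+1)K\ell_{i+1}$.

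The $e_v$ are bounded uniformly for $\eta\le1$, and there are finitely many policies. Hence, for small $\eta$, we always have $s_v>0$ and

$$u=0\Rightarrow s_v<g_i/K,\qquad u>0\Rightarrow s_v>g_i/K,\qquad u<1\Rightarrow s_v<K\ell_i.\tag{10}$$

*The trap.* Raising the action of $v$ from $a$ to $b>a$ gains $(b-a)s_v$ in $c$. Its loss in $z$ is

$$(b-a)g_i+\gamma\big(z(v_a)-z(v_b)\big)\ge(b-a)\ell_i.\tag{11}$$

So it is never accepted if $s_v\le K\ell_i$. Lowering the action from $a$ to $b<a$ loses $(a-b)s_v$ in $c$ and gains $(a-b)g_i+\gamma(z(v_b)-z(v_a))$ in $z$. With (10), this gives three facts.

(i) An up tree with $u<1$ has no accepted switch.

(ii) A down tree with $u>0$ has no accepted switch.

(iii) If $u=0$, every accepted switch lowers an action. One exists unless the tree is up, since a lowest node with a nonzero action can switch to $0$.

For a leaf $f$, let $\pi_f$ point toward $f$ along the path from the root, play $m-1$ to the left of that path, and play $0$ to its right. The leftmost leaf gives the up tree, and the rightmost gives the down tree. We need one more fact.

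(iv) If $u=1$ and $f$ is not rightmost, then exactly one node has an accepted switch at $\pi_f$. Each such switch leads to some $\pi_{f'}$ with $f'$ to the right of $f$.

To prove (iv), note that at $u=1$ a child $v=p_j$ has

$$e_v=(\pi(p)-j)K\ell_{i+1}+(\pi(p)+1)\eta e_p.$$

By induction from the root, for small $\eta$, we have $e_v>0$ on the path and $e_v<0$ to its right. Nodes to the right therefore cannot raise their action, and they have nothing to lower. At any other node, a child $v_b$ with $b<\pi(v)$ is down, so $z(v_b)\le z(v_{\pi(v)})$. By (10), lowering is not accepted. Nodes to the left have nothing to raise.

It remains to consider raising on the path. There $s_v>K\ell_i$, and $s_v\to K\ell_i$ as $\eta\to0$. For small $\eta$, raising is thus accepted exactly when equality holds in (11). Since $v_b$ is up, equality means that every internal path node below $v$ plays $m-1$, and that $b=a+1$ or $i=1$. Only the lowest path node with action less than $m-1$ qualifies, and its accepted switches have the stated effect. This proves (iv).

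Now consider four sets of policies.

| Set | First tree | Second tree | Facts that apply |
|---|---|---|---|
| 1 | some $\pi_f$, not down | up | (iv), (i) |
| 2 | down | some $\pi_f$, not down | (ii), (iv) |
| 3 | not up | down | (iii), (ii) |
| 4 | up | not up | (i), (iii) |

In each set, one tree has no accepted switch and the other has at least one. Every step stays in the same set or enters the next, cyclically. The union is a trap.

*The model.* By (8) and (9), each action in the first tree prescribes endpoints of the form

$$\underline q=r+\gamma\underline v(v_a),\qquad \overline q=r'+\sum_y\alpha_y\overline v(y),\tag{12}$$

where $\underline v,\overline v$ are the prescribed values of the nodes and $r,r',\alpha_y$ do not depend on the policy. In the second tree the same holds with the endpoints exchanged.

All $\alpha_y$ are nonnegative. Indeed, the level of the other tree enters $c(v,a)$ with coefficient $(a+1)\omega$ in the first tree, and $(m-1-a)\omega$ in the second. The parent enters with coefficient $(a+1)\eta$. For small $\eta$,

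$$\alpha:=\sum_y\alpha_y\le2mK/h_k+m\eta<\gamma^2.$$

We realize the intervals $[\underline q-W,\ \overline q+W]$ for a large constant $W$. Give the leaves the constant value $[-W,W]$. Implement an action in the first tree as a fork, with reward $r-(1-\gamma)W$, between $v_a$ and a new state $\hat v$. The state $\hat v$ has reward

$$\big(r'-r+(2-\gamma-\alpha)W\big)/\gamma.$$

It moves to each $y$ with probability $\alpha_y/\gamma^2$, and otherwise to an absorbing state of value zero.

Substitute the proposed values. Uniformly over policies, as $W\to\infty$,

$$\underline V(\hat v)=\frac{2-\gamma-2\alpha}{\gamma}W+O(1),\qquad \overline V(\hat v)=\frac{2-\gamma}{\gamma}W+O(1).$$

The two coefficients exceed $-1$ and $1$, respectively, while $V(v_a)=[-W+O(1),\,W+O(1)]$. For large $W$, the fork therefore takes its lower endpoint from $v_a$ and its upper endpoint from $\hat v$. The result is exactly $[\underline q-W,\ \overline q+W]$. In the second tree, replace $W$ by $-W$ in both rewards, which exchanges the roles of the endpoints.

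Thus (1) holds, and the differences between actions are as prescribed. No switch is accepted at a state whose actions are identical. If each tree has $N<2m^k$ nodes, the model has $2N$ nodes, $2(N-1)$ states $\hat v$, and three absorbing states, for a total of at most $8m^k$. ∎

*Proof of Theorem 3:* Part (a) is Lemma 2 with $\beta=1$.

Let $\gamma m\ge1$, $\theta=\log_m(\gamma m)$ and $n\ge3$. Take $\beta=(1-\theta)(1-1/\ln n)$. Then $n^{1-\beta}\le e\,n^\theta$ and

$$1-\gamma m^\beta=1-\gamma^{1/\ln n}\ge(1-\gamma)/\ln n.$$

Lemma 2 yields

$$K^*(n)\le\frac{e(m-1)}{1-\gamma}\,n^\theta\ln n.$$

For the lower bounds, apply Lemma 3 with the largest $k$ such that $8m^k\le n$. If $\gamma m=1$, then $H_k=(m-1)k=\Omega(\log n)$. If $\gamma m>1$, then $H_k\ge(\gamma m)^{k-1}=\Omega(n^\theta)$. A trap for $K=1$ is supplied by Theorem 2. ∎

## IV. Applications

One use of set-chains in [3] is state aggregation, where the intervals are the ranges of the transition probabilities over a block of states. All our examples arise in this way with blocks of size two. Each action in them is either a fixed distribution or a fork. Make two copies of every state, and let the first copy take the first branch of each fork and the second copy the other branch. This is an ordinary MDP, and merging the copies recovers the set-chain. Small blocks therefore give no protection against these failures.

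The same question arises for *two-scenario MDPs* [13]. These are pairs of ordinary MDPs with common states, actions and discount factor. The two values of a policy replace the two endpoints, and $\succ_K$ is defined as before. Here we can remove the logarithmic gap.

**Corollary 1:** For two-scenario MDPs with at most $n$ states, the critical $K$ is $\Theta(1)$ if $\gamma m<1$, $\Theta(\log n)$ if $\gamma m=1$, and $\Theta(n^{\log_m(\gamma m)})$ if $\gamma m>1$.

*Proof:* Equations (12) and their counterparts in the second tree describe a two-scenario MDP. The transition probabilities are $\alpha_y/\gamma$, with the remaining mass sent to an absorbing state of value zero. So the lower bounds of Lemma 3 apply.

For the upper bounds, take a periodic run and fix one scenario, with transition matrices $P_a$. In the notation of Lemma 2,

$$v_{t+1}-v_t=G_td_t,\qquad G_t=\sum_{j\ge0}\gamma^jP_{\pi_{t+1}}^j.$$

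Entrywise, $G_t$ is at least the identity matrix and at most

$$G=\sum_{j\ge0}\gamma^j\min\Big\{1,\big(\textstyle\sum_aP_a\big)^j\Big\}.$$

The row sums of $G$ are at most $\Gamma=\sum_{j\ge0}\gamma^j\min\{n,m^j\}$. Summing over a period gives

$$\sum_td_t^+\le\sum_tG_td_t^+=\sum_tG_td_t^-\le G\sum_td_t^-.$$

Thus (5) holds with $\Gamma$ in place of $Cn^{1-\beta}$, for the norm $\max_x\sum_tf_t(x)$. The last paragraph of the proof of Lemma 2 then excludes cycles for $K>\Gamma$. Finally, $\Gamma$ has the stated order in each of the three cases. ∎

## V. Concluding Remarks

When $\gamma m>1$, giving strict priority to one endpoint, as [3] does, is unavoidable for any fixed acceptance relation that must terminate on all models under all orders of switching. Trades in both directions become safe if the required ratio of gain to loss grows with the number of states, at the rate in Theorem 3.

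Three questions remain. For set-chains with $\gamma m>1$, our bounds on $K^*(n)$ differ by a factor of $\log n$. At $\gamma m=1$, every $\succ_K$ has a trap on some model, but we have not classified arbitrary relations. Finally, we improve on the current policy alone. This is one of the choices that the multi-policy scheme of [3] permits, and our results do not cover variants that are required to retain earlier policies in $\Delta$.
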